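# A Simpler Proof of the Hardness of Finding Optimal Prediction Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision support system can help a human expert classify an instance by restricting the expert to a subset of the $L$ possible labels, called a prediction set. De Toni et al. (2024) showed that the set maximizing the expert's accuracy is NP-hard to find, and NP-hard to approximate within $L^{1-\epsilon}$, even if the expert follows a mixture of multinomial logit models. In this paper, we first prove both results with one short argument. After a change of one weight in their reduction from the clique problem, the analysis needs only the fact that $L$ numbers smaller than $1/L$ add up to less than one. Then, for experts who need not follow a logit model, we prove hardness within the larger factor $L-L^{\epsilon}$, using nothing beyond the NP-completeness of the clique problem.

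## 1 Introduction

A human expert and a classifier often make different mistakes, so together they may be more accurate than either is alone. Straitouri et al. [1, 2] proposed to exploit this by letting the classifier choose a prediction set and letting the expert choose a label from it. A larger set is more likely to contain the true label, but it also offers the expert more ways to go wrong.

De Toni, Okati, Thejaswi, Straitouri and Gomez-Rodriguez [3] proved that resolving this trade-off is intractable, even approximately. From a graph on $L$ vertices, they build an expert whose accuracy under a set $S$ is
$$
\frac1L\sum_{y\in S}\frac{1}{1+d_S(y)}, \tag{1}
$$
where $d_S(y)$ counts the vertices of $S\setminus\{y\}$ that are not adjacent to $y$. The main work, spread over three lemmas, is to relate this sum to the size of a clique. They do so by repeatedly deleting a vertex with the largest $d_S(y)$ and checking that no deletion decreases the sum.

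The inequality they need is the Caro–Wei bound [4, 5] for the complement graph, a strengthening of Turán's bound [6]. Their proof can therefore be shortened by substituting the random-ordering proof of that bound [7], and this is the simplest route we know from the existing literature. However, any proof that the sum in Eq. 1 is at most the clique number is a proof of the Caro–Wei bound. Our goal in this work is to remove that step altogether.

**Our contributions.** We first change the instance so that the denominators in Eq. 1 become $1+L\,d_S(y)$. All labels with $d_S(y)>0$ then contribute less than one to the sum in total, and the other labels form a clique by definition. This proves both hardness theorems of [3] with no auxiliary lemma, induction, randomness or extremal inequality. It uses the same class of expert models and the same two external results, and it loses nothing in the approximation factor.

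One of these external results, the inapproximability of the maximum clique problem, is deep. We show that it cannot be avoided for logit experts, because the theorem implies it by an elementary argument. For general experts we do avoid it, and we obtain a larger factor.

**Further related work.** Our work draws on degree bounds for independent sets and on hardness results for subset selection.

The deletion argument in [3] corresponds to Griggs's proof of the Caro–Wei bound [8]. The random-ordering proof is due to Boppana. See [9] for the history of both.

In assortment optimization, reductions from the independent set problem were given by Désir et al. [10] for mixtures of logit models and by Aouad et al. [11] for ranking preferences. We borrow from [10] the idea of encoding a graph by logit weights of very different sizes, with one mixture component per vertex. Goussevskaia et al. [12] similarly encode a graph in the gain matrix of a wireless network. These papers optimize revenue or the number of successful transmissions. Our contribution is to observe that, for prediction sets, such weights eliminate the combinatorial part of the proof.

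## 2 Prediction Sets and Expert Models

We follow the formulation of [3]. Fix a feature vector $x$, let $\mathcal Y=\{1,\dots,L\}$ be the label set, and write $p_y=P(Y=y\mid X=x)$ for the distribution of the true label. When shown a nonempty set $S\subseteq\mathcal Y$, the expert predicts a label $\hat Y\in S$. The accuracy is
$$
g(S)=\sum_{y\in S}p_y\,P_S(\hat Y=y\mid X=x,Y=y), \tag{2}
$$
and $g(\emptyset)=0$. The problem is to find a set attaining $g^*=\max_S g(S)$.

A set $S$ is a *$\rho$-approximation* if $g(S)\ge g^*/\rho$. The problem is *NP-hard to approximate within $\rho(L)$* if a polynomial-time algorithm achieving this factor for all large $L$ would imply $\mathrm P=\mathrm{NP}$. Instances with bounded $L$ can be solved by exhaustive search.

The input must describe the expert, and we consider two descriptions.

- A *mixture of multinomial logit models (MNLs)*, the model used in the proofs of [3], is given by a confusion matrix $C$. Its entries are nonnegative rationals, its diagonal is positive, and its columns sum to one. If the true label is $y\in S$, the expert predicts $z\in S$ with probability proportional to $C_{zy}$. If $y\notin S$, every available prediction is wrong. Hence
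$$
g(S)=\sum_{y\in S}p_y\,\frac{C_{yy}}{\sum_{z\in S}C_{zy}}. \tag{3}
$$
- A *circuit expert* is given by a Boolean circuit that maps $(S,y)$ to a prediction in $S$.

## 3 On the Hardness Under Mixtures of MNLs

In this section, we recover the two hardness theorems of [3]. Like the original proofs, ours start from the following facts, where $\omega(G)$ is the size of a largest clique in a graph $G$.

- **Karp [13].** Given $G$ and $k$, deciding whether $\omega(G)\ge k$ is NP-complete.
- **Zuckerman [14], building on Håstad [15].** For every $\epsilon>0$, the maximum clique problem on $n$-vertex graphs is NP-hard to approximate within $n^{1-\epsilon}$.

**Theorem 1.** *Maximizing $g$ is NP-hard, even if $p$ is uniform and the expert follows a mixture of MNLs.*

**Theorem 2.** *For every $\epsilon\in(0,1)$, the maximum of $g$ is NP-hard to approximate within $L^{1-\epsilon}$, even if $p$ is uniform and the expert follows a mixture of MNLs.*

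In the proof, the labels are the vertices of a graph. The expert gives weight $1$ to the true label, weight $0$ to its neighbors, and weight $L$ to every other label, where [3] uses weight $1$. A label in $S$ therefore contributes fully if it is adjacent to the rest of $S$, and negligibly otherwise. Appendix A contains all proofs, and the argument for Theorems 1 and 2 lies entirely in Appendix A.1.

It is natural to ask whether Theorem 2 has a proof that also dispenses with Zuckerman's theorem. The following converse, which none of our theorems uses, shows that any such proof would be a new proof of his theorem.

**Proposition 1.** *Let $\epsilon\in(0,1)$ be rational. If the maximum clique problem has a polynomial-time $n^{1-\epsilon}$-approximation, then maximizing $g$ under mixtures of MNLs has a polynomial-time $L^{1-\epsilon/7}$-approximation.*

## 4 On Factors Close to the Size of the Label Set

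The second theorem of [3] is worded as hardness for "any factor less than the size $L$ of the label set". Its proof makes this precise as $L^{1-\epsilon}$ for every $\epsilon>0$, which is Theorem 2. The wording cannot be taken literally unless $\mathrm P=\mathrm{NP}$, because some factors below $L$ are easy to achieve.

**Proposition 2.** *Fix an integer $c\ge1$ and let $L>c$. In polynomial time, one can find (i) an $(L-c)$-approximation for any expert for whom $g$ can be evaluated in polynomial time, and (ii) an $(L/c)$-approximation for any mixture of MNLs.*

However, the problem in Eq. 2 is not restricted to mixtures of MNLs. Without that restriction, one can come close to the literal wording, and no inapproximability result is needed.

**Theorem 3.** *For every $\epsilon\in(0,1)$, the maximum of $g$ for circuit experts is NP-hard to approximate within $L-L^{\epsilon}$, even if $p$ is uniform.*

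In the proof, the expert recognizes the true label only when the prediction set encodes a $k$-clique, and extra labels magnify the reward for finding one. This is a gap-creating reduction in the classical style of Sahni and Gonzalez [16]. Since $L-\sqrt L$ eventually exceeds every $L^{1-\epsilon}$, Theorem 3 derives the inapproximability of the unrestricted problem from Karp's theorem alone.

## 5 Discussion and Limitations

We comment here on the scope of the two reductions.

**Hard instances.** The experts in our first reduction prefer some wrong labels to the true label. In the instances of [3], the true label is always among the most likely predictions. Their theorems do not state this extra property, but a reader who needs it should use their instances together with the Caro–Wei bound.

**Expert models.** The experts in Theorem 3 are not meant to be realistic. By Proposition 2(ii), that theorem does not extend to mixtures of MNLs unless $\mathrm P=\mathrm{NP}$, so Theorem 2 remains the relevant result for that model.

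**Worst-case analysis.** Neither reduction explains why the greedy algorithm of [3] finds near-optimal sets in their experiments.

## 6 Conclusions

We have shown that, once confusions are given a large weight, the accuracy of a prediction set counts the vertices of a clique up to rounding. Both hardness theorems of De Toni et al. follow at once. For general experts, a stronger bound follows directly from NP-completeness.

## A Proofs

### A.1 Proof of Theorems 1 and 2

Given a simple graph $G$ with vertex set $\mathcal Y=\{1,\dots,L\}$, let $p$ be uniform and obtain $C$ by normalizing the columns of
$$
W_{zy}=\begin{cases}1&\text{if } z=y,\\ 0&\text{if } z \text{ is adjacent to } y,\\ L&\text{otherwise.}\end{cases}
$$
This takes polynomial time. Let $d_S(y)$ be the number of labels in $S\setminus\{y\}$ not adjacent to $y$. The normalization cancels in Eq. 3, so
$$
L\,g(S)=\sum_{y\in S}\frac1{1+L\,d_S(y)}.
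$$

If $S$ is a clique, then $L\,g(S)=|S|$. Otherwise, let $U=\{y\in S: d_S(y)=0\}$ and pick any $z\in S\setminus U$. Each label in $U$ is adjacent to all other labels in $S$, so $U\cup\{z\}$ is a clique, and
$$
L\,g(S)\le |U|+\frac{L}{1+L}<|U\cup\{z\}|.
$$

Thus $L\,g^*=\omega(G)$, and from any set $S$ we can read off a clique of size at least $L\,g(S)$. In particular, a $\rho$-approximate prediction set yields a clique of size at least $\omega(G)/\rho$. Theorem 1 follows from Karp's theorem with $\rho=1$, and Theorem 2 follows from Zuckerman's theorem with $\rho=L^{1-\epsilon}$. ∎

### A.2 Proof of Proposition 1

We use Turán's bound [6]: a graph with $m$ vertices and $e$ non-adjacent pairs has a clique of size at least $m/(1+2e/m)$.

Let $q=\max_y p_y$, $t=\lceil L^{\epsilon/7}\rceil$ and $r=4t^2$. We may assume $L^\epsilon\ge160\,t^6$, since this fails for only finitely many $L$. With $a_{zy}=C_{zy}/C_{yy}$, Eq. 3 reads
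$$
g(S)=\sum_{y\in S}\frac{p_y}{1+\sum_{z\in S\setminus\{y\}}a_{zy}}. \tag{4}
$$
Let $H$ be the graph on $\{y:p_y\ge q/(2t)\}$ in which distinct $y,z$ are adjacent if both $a_{zy}$ and $a_{yz}$ are at most $1/r$. Run the clique algorithm on $H$. If it returns at least $r$ vertices, output exactly $r$ of them. Otherwise, output a most likely label as a singleton. We show that the output has accuracy at least $(t/L)\,g^*$, which proves the proposition.

In the first case, each of the $r$ denominators in Eq. 4 is at most $2$. The accuracy is therefore at least $rq/(4t)=qt$, which suffices because $g^*\le qL$.

In the second case, the accuracy is $q$, so it suffices to rule out $g^*>qL/t$. Suppose this inequality holds, and consider Eq. 4 for an optimal set. Let $A$ be the set of labels whose terms are at least $q/(2t)$. The other terms sum to at most $qL/(2t)$ and no term exceeds $q$, so $|A|>L/(2t)$.

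Each $y\in A$ is a vertex of $H$ and satisfies $\sum_{z\in A\setminus\{y\}}a_{zy}\le2t$. Thus $a_{zy}>1/r$ for at most $2tr$ labels $z\in A\setminus\{y\}$, and $A$ contains at most $2tr|A|$ non-adjacent pairs. By Turán's bound,
$$
\omega(H)\ge\frac{|A|}{1+4tr}\ge\frac{L}{10\,t^2r}=\frac{L}{40\,t^4}.
$$
Since $H$ has at most $L$ vertices, the clique algorithm returns at least $L^\epsilon/(40\,t^4)\ge r$ vertices. This contradicts being in the second case. ∎

### A.3 Proof of Proposition 2

Let $S^*$ be an optimal set.

(i) Return the best among all singletons and all sets that omit fewer than $c$ labels. If $S^*$ is not among these, then $|S^*|\le L-c$, so $g^*\le(L-c)\max_y p_y$. The claim follows because $g(\{y\})=p_y$.

(ii) Return the best set with at most $c$ labels. If $|S^*|\le c$, this set is optimal. Otherwise, the $c$ largest terms of Eq. 3 for $S^*$ sum to at least $(c/L)\,g^*$, and deleting the other labels does not decrease these terms. ∎

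### A.4 Proof of Theorem 3

Let $G$ be a graph with vertex set $V$, where $|V|=n\ge2$, and let $1\le k\le n$. Put $L=n^{\lceil1/\epsilon\rceil}$, so that $n\le L^\epsilon$. Form $\mathcal Y$ by adding $L-n$ new labels to $V$, and let $p$ be uniform.

Call a set $S$ *good* if $S\cap V$ is a clique of size $k$. When the true label is $y$, the expert predicts $y$ if $S$ is good and $y\in S$, and predicts $\min S$ otherwise. A circuit for this rule can be built in polynomial time. For nonempty $S$,
$$
L\,g(S)=\begin{cases}|S|&\text{if $S$ is good,}\\ 1&\text{otherwise.}\end{cases}
$$

If $G$ has a $k$-clique, adding all new labels to it gives $L\,g^*\ge L-n+k>L-L^\epsilon$. Every $(L-L^\epsilon)$-approximation $S$ then satisfies $L\,g(S)>1$, so it is good. If $G$ has no $k$-clique, no set is good. Testing whether the approximation is good therefore decides whether $\omega(G)\ge k$, and Karp's theorem completes the proof. ∎
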